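\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,mathrsfs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Alg}{\mathscr{A}}
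\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\hW}{\widehat{W}}
\DeclareMathOperator{\osc}{osc}

\title[Convergence of infinitely wide deep networks]{Convergence of infinitely wide deep networks via an integrated \L{}ojasiewicz inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider deep neural networks trained with weight decay in the feature-learning scalings, at finite and infinite width.
For tanh, sigmoid and sine networks of any finite depth, any finite data set and any positive weight decay, we prove that gradient flow and small-step gradient descent converge from every initialization to a single critical point, which is a network of finite width.
The result covers the Wasserstein gradient flows of two-layer networks and of a class of mean-field ResNets, as well as fully connected networks in the maximal update parametrization.
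All estimates are independent of the width, and no convexity, homogeneity, noise or nondegeneracy is needed.
The \L{}ojasiewicz gradient inequality is false for these models.
We show that its integrated form is true: the displacement along any path is bounded by a power of the integral of the gradient norm over that path.
The proof combines Ax's theorem on exponentials with a multiscale clustering of the neurons.
Finite depth is necessary: we exhibit a tanh neural ODE with a nonconvergent training trajectory, although training always converges for each of its discretizations in depth.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A first question about the training of a neural network is whether it settles down.
For a finite network with an analytic activation and weight decay, \L{}ojasiewicz's theorem shows that gradient flow converges \cite{Loj63}.
The constants in that theorem depend on the number of parameters.
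It therefore says nothing about the infinite-width models used to describe feature learning, namely the mean-field limits \cite{MMN18,CB18,NP23} and the maximal update parametrization, or $\mu$P \cite{YH21,BP22}.
In the long-time theory of these models without noise, convergence of the trajectory usually appears as a hypothesis \cite{CB18,NP23,CYZG25,PPP26}.

Isobe \cite{Iso} took up the problem of proving this convergence for mean-field ResNets with a fixed $L^2$-regularization.
Working in continuous depth, he obtained it from a \L{}ojasiewicz--Simon inequality, under a parameter-Hessian condition which asks the regularization to dominate the curvature of the network in its parameters.
The condition makes the potential felt by each neuron strongly convex \cite[Remark 3.5]{Iso}, so all neurons of a layer collapse to one point.
He also showed, by adapting a construction of Park and Pego \cite{PP}, that convergence can fail for a specially designed analytic network when the condition is dropped.
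This leaves open what happens for the usual activations under weak regularization, when the neurons split among several wells.

In this paper we show that, for sigmoidal networks, the answer depends on whether the depth is finite.
At every finite depth, training converges for every positive weight decay, every finite data set and every initialization, with bounds that are uniform in the width (Theorem~\ref{thm:main}).
To our knowledge this is new even for two-layer tanh networks.
In continuous depth the same statement is false (Theorem~\ref{thm:depth}).
As in \cite{Iso}, the limit is a critical point and need not be a global minimizer.

\subsection{Model and training dynamics}\label{subsec:model}
We label the neurons by the points of a probability space $(\Omega,\Prob)$ and put $\Hc\coloneqq L^2(\Omega)$.
Width $N$ corresponds to the uniform measure on $N$ points, and infinite width to an atomless measure.
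The prototype is the fully connected network with inputs $x^1,\dots,x^n$, activation $\sigma$ and $L$ hidden layers,
\begin{equation}\label{eq:mlp}
u_1^i=W_1x^i,\qquad u_{l+1}^i=W_{l+1}\sigma(u_l^i)\quad(1\le l<L),\qquad f^i=W_{L+1}\sigma(u_L^i).
\end{equation}
Here the $W_l$ are linear operators, $u_l^i\in\Hc$ are the preactivations, and $f^i\in\R^d$ are the outputs.

To include biases, skip connections and mean-field residual blocks, we let the input of a layer be built from all earlier activations.
Write $z=(z_l^i)\in\R^{nL}$.
For $1\le l\le L+1$, let $\Alg_l$ be the unital real algebra of functions of $z$ generated by
\[
\sigma(a+q\cdot z)\quad\text{and}\quad\sigma'(a+q\cdot z),\qquad a\in\R,\quad q\in\Q^{nL},\quad q_k^i=0\text{ for }k\ge l.
\]
An \emph{expression of level $l$} in a random vector $u\in\Hc^{nL}$ is a finite sum of terms
\[
\phi_0(u)\,\E[\phi_1(u)]\cdots\E[\phi_r(u)],\qquad\phi_0,\dots,\phi_r\in\Alg_l.
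\]
It is \emph{deterministic} if $\phi_0$ is constant in every term.
An expression is a formula and can be evaluated on any probability space.

An \emph{architecture} consists of $m$-tuples $h_l^i$ of expressions of level $l$, for $1\le l\le L+1$ and $1\le i\le n$, and of $d$-tuples $c^i$ of deterministic expressions of level $L+1$.
The training inputs enter through the coefficients of these expressions.
A \emph{parameter} is a tuple $W=(W_1,\dots,W_{L+1})$ of bounded operators $W_l\colon\Hc^m\to\Hc$ for $l\le L$ and $W_{L+1}\colon\Hc^m\to\R^d$.
It determines $u=u(W)$ and $f=f(W)$ layer by layer through
\begin{equation}\label{eq:forward}
u_l^i=W_lh_l^i(u),\qquad f^i=c^i(u)+W_{L+1}h_{L+1}^i(u).
\end{equation}
Section~\ref{subsec:examples} writes the standard models in this form.

Let $\|W\|_\op$ and $\|W\|_\HS$ be the $\ell^2$-sums over the layers of the operator and Hilbert--Schmidt norms.
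For a loss $\ell\colon\R^{nd}\to\R$ and $\epsilon>0$, the objective and its gradient are
\begin{equation}\label{eq:J}
J(W)\coloneqq\ell(f(W))+\frac\epsilon2\|W\|_\HS^2,\qquad
\nabla_lJ(W)\coloneqq\epsilon W_l+\sum_{i=1}^n\lambda_l^i\otimes h_l^i(u),
\end{equation}
where $\lambda_l^i$ are the backpropagated errors of Section~\ref{sec:gradient}.
The formula for $\nabla J$ makes sense for all bounded operators, even when $J=+\infty$.
This matters for $\mu$P, where the initial matrices have bounded operator norm but Hilbert--Schmidt norm of order $\sqrt N$.
We study gradient flow and gradient descent with step $\gamma>0$,
\begin{gather}
\dot W(\tau)=-\nabla J(W(\tau)),\label{eq:GF}\\
W((j+1)\gamma)=W(j\gamma)-\gamma\nabla J(W(j\gamma)).\label{eq:GD}
\end{gather}
A \emph{trajectory} is either a solution of \eqref{eq:GF} on $[0,\infty)$ that is $C^1$ in the operator norm, or the linear interpolation of the iterates \eqref{eq:GD}.

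\subsection{Main results and assumptions}

\begin{assumption}[Activation and loss]\label{assump}
The activation $\sigma$ is $\tanh$, the logistic sigmoid, or $\sin$.
The loss is either the squared loss or the cross-entropy,
\[
\ell(f)=\frac1{2n}\sum_{i=1}^n|f^i-y^i|^2\qquad\text{or}\qquad
\ell(f)=\frac1n\sum_{i=1}^n\Bigl(\log\sum_{a=1}^d\e^{f_a^i}-y^i\cdot f^i\Bigr),
\]
where $y^i\in\R^d$ in the first case and $y^i$ is a probability vector in the second.
\end{assumption}

The architecture, the data and $\epsilon>0$ are fixed but arbitrary.

\begin{theorem}[Long-time convergence at every width]\label{thm:main}
Let Assumption~\ref{assump} hold and let $R>0$.
There exist $C,\gamma_0>0$, $\alpha\in(0,1/2]$ and $B\in\mathbb N$, independent of $(\Omega,\Prob)$, such that the following holds for every trajectory with $\|W(0)\|_\op\le R$, where $\gamma\le\gamma_0$ in the case of gradient descent.
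\begin{enumerate}
\item The trajectory converges in the operator norm to a parameter $W^*$ with $\nabla J(W^*)=0$.
\item For every increasing sequence of times $(\tau_j)$,
\begin{equation}\label{eq:variation}
\sum_j\|W(\tau_{j+1})-W(\tau_j)\|_\op^{1/\alpha}\le C.
\end{equation}
\item The limit has width at most $B$: there is a partition of $\Omega$ into at most $B$ sets such that the operators $W_l^*$ have integral kernels that are constant on these sets in each variable.
\item For gradient flow with $\|W(0)\|_\HS\le R$, the convergence holds in the Hilbert--Schmidt norm, and
\[
\|W(\tau)-W^*\|_\HS\le C\bigl(J(W(\tau))-J(W^*)\bigr)^\alpha\qquad\text{for all }\tau\ge0.
\]
\end{enumerate}
\end{theorem}

By \eqref{eq:variation}, a network of any width makes at most $C\delta^{-1/\alpha}$ successive moves of size $\delta$ during the whole of training.
Such a bound passes to limits in the width.

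\begin{corollary}[Mean-field and $\mu$P limits]\label{cor:limits}
Let Assumption~\ref{assump} hold.
\begin{enumerate}
\item For the two-layer networks of Example~\ref{ex:mlp} and the finite-depth mean-field ResNets of Example~\ref{ex:resnet}, every Wasserstein gradient flow of the regularized objective converges in $W_2$ to a critical point with finite support. The initial laws need only have finite second moments.
\item Train \eqref{eq:mlp} at width $N$ from the Gaussian $\mu$P initialization, by \eqref{eq:GF} or by \eqref{eq:GD} with a sufficiently small step independent of $N$. Any deterministic limit in probability, as $N\to\infty$ at each fixed time, of the outputs $f^i$ or of the feature kernels $\langle\sigma(u_l^i),\sigma(u_l^j)\rangle$ converges as $\tau\to\infty$.
\end{enumerate}
\end{corollary}

Theorem~\ref{thm:main} cannot be obtained from a gradient inequality $|J-J(W^*)|^{1-\alpha}\le C\|\nabla J\|$ near every critical point.
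Already for a two-layer tanh network with one sample, the critical values fill an interval (Proposition~\ref{prop:noLoj}).
What survives at infinite width is the following integrated form of the inequality.
It concerns arbitrary paths, not only trajectories.

\begin{theorem}[Integrated \L{}ojasiewicz inequality]\label{thm:ineq}
Let Assumption~\ref{assump} hold, let $R>0$, and let $\|\cdot\|$ be either $\|\cdot\|_\op$ or $\|\cdot\|_\HS$.
There exist $C>0$ and $\alpha\in(0,1/2]$, independent of $(\Omega,\Prob)$, such that every piecewise $C^1$ path $W\colon[\tau_0,\tau_1]\to\{\|W\|\le R\}$ satisfies
\begin{equation}\label{eq:ineq}
\|W(\tau_1)-W(\tau_0)\|\le C\Bigl(\int_{\tau_0}^{\tau_1}\|\nabla J(W(\tau))\|\,\|\dot W(\tau)\|\dd\tau\Bigr)^{\alpha}.
\end{equation}
\end{theorem}

We call the integral in \eqref{eq:ineq} the \emph{action} of the path.
Along gradient flow, and in the Hilbert--Schmidt norm, it equals the decrease of $J$.
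Our last main result shows that the depth, unlike the width, cannot be made infinite.

\begin{theorem}[Failure in continuous depth]\label{thm:depth}
For every $\epsilon>0$ there is a mean-field neural ODE, with a vector field polynomial in $x$ and $\tanh\theta$, one training sample, and the squared loss on two output coordinates, that has the following properties.
\begin{enumerate}
\item For each Euler discretization in depth, every Wasserstein gradient flow converges.
\item In continuous depth, the gradient flow fails to converge in $L^2([0,1];\Pc_2(\R))$ for some initial datum that is supported in $[0,1]$ and Lipschitz in depth.
\end{enumerate}
\end{theorem}

For residual blocks with other analytic activations, we prove that bounded trajectories converge at finite depth after an arbitrarily small random perturbation of the regularizer (Theorem~\ref{thm:generic}).

\subsection{Proof strategy: an integrated \L{}ojasiewicz inequality}
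Backpropagation is triangular, so the equation $\nabla J=0$ can be solved for the weights in terms of the activations and the output errors.
It becomes a system
\[
G(u(\omega),\xi)=0\quad\text{for a.e.\ }\omega,\qquad\E\,\Gamma(u,\xi)=0,
\]
for the preactivations $u(\omega)\in\R^{nL}$ of each neuron and a finite-dimensional vector $\xi$ of moments and outputs.
Its solutions are finitely many clusters of neurons.
They come in continuous families, because the masses of the clusters can be varied.

The first ingredient is that there are no other continuous families.
Along an analytic arc of solutions with fixed masses, the preactivations would be algebraic functions of exponentials in a way that Ax's theorem \cite{Ax71} forbids.
This holds for every data set and every choice of masses.
It has to, since the limiting masses are selected by the dynamics and cannot be assumed generic.

The second ingredient is that a path of small action cannot exploit the freedom in the masses.
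By a maximal inequality, most neurons solve $G\approx0$ at all times, and each of them moves continuously.
Clusters may still merge and split at degenerate zeros of $G$.
A pigeonhole argument over scales finds a resolution at which they do neither, and at that resolution the finite-dimensional \L{}ojasiewicz inequality applies.

\subsection{Related work}

\paragraph{\emph{Long-time behavior of wide networks}}
The results of \cite{CB18,NP23,CYZG25,PPP26} identify the limit as a global minimizer, given that a limit exists.
They concern unregularized risks or homogeneous structures, and our theorem does not settle their hypotheses.
Convergence has been proved with noise \cite{MMN18,JSS}, for initial data of small loss or close to the target \cite{BPV25,CCCF26}, and for deep linear networks in $\mu$P \cite{CCFF}.
Invariance principles give convergence to the set of critical points \cite{CGW,HC26}.
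In \cite{HC26} a single limit is obtained if that set is totally disconnected or if a mean-field \L{}ojasiewicz inequality holds; compare Proposition~\ref{prop:noLoj}.
The closest earlier theorem is that of \cite{Iso}.
It allows continuous depth and infinite data sets, and is not contained in ours.

\smallskip
\paragraph{\emph{Clusters and nondegeneracy}}
For scalar nonlocal gradient flows, Andrews and Ball \cite{AB82} derived convergence from the stabilization of the phase fractions and a nondegeneracy condition on the nonlinearity; see also \cite{BS15}.
The counterexamples of \cite{PP} violate that condition.
Definition~\ref{def:rigid} is a multidimensional relative of it, and Lemma~\ref{lem:cluster} is a quantitative counterpart of their argument.
Discreteness of stationary laws is known in other models \cite{dDB20,AGR26}.
Whether weight decay makes the loss of a finite network a Morse function is discussed in \cite{BCL23}.
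We need only isolated critical points, but we need them for all cluster masses at once.

\smallskip
\paragraph{\emph{\L{}ojasiewicz inequalities}}
Gradient inequalities in metric spaces are developed in \cite{HM19}.
An obstruction to them in Wasserstein space, caused by accumulating critical laws, was observed for attention dynamics in \cite{CLPR25}.
The action in \eqref{eq:ineq} is the energy-dissipation cost of vanishing-viscosity theory, where isolated critical points are likewise used to show that it is nondegenerate in finite dimensions \cite{AR17}.
Theorem~\ref{thm:generic} follows the classical principle that nonisolated critical points have infinite codimension \cite{Tou72}.

\subsection{Organization of the paper}
Section~\ref{sec:prelim} contains two finite-dimensional lemmas.
Sections~\ref{sec:gradient} and~\ref{sec:orbit} give the representation of the gradient and the bounds on trajectories.
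Theorems~\ref{thm:ineq} and~\ref{thm:main} are proved in Section~\ref{sec:ineq}.
Section~\ref{sec:examples} treats the examples, Corollary~\ref{cor:limits} and Theorem~\ref{thm:depth}.
Appendix~\ref{sec:generic} deals with general analytic blocks.

\section{Analytic and algebraic preliminaries}\label{sec:prelim}

\paragraph{\emph{Notation}}
The operator $\lambda\otimes h$ is $b\mapsto\langle h,b\rangle\lambda$.
We pair finite-rank operators with bounded ones by $\langle\lambda\otimes h,A\rangle\coloneqq\langle\lambda,Ah\rangle$, which agrees with the Hilbert--Schmidt product.
If $A$ has a bounded integral kernel, $\|A\|_\infty$ is the essential supremum of that kernel; otherwise $\|A\|_\infty=\infty$.
For random vectors we set
\[
\dist(u,u')\coloneqq\bigl\|\min\{1,|u-u'|\}\bigr\|_{\Hc}.
\]
The diameter of the image of an interval $T$ under a path $\xi$ is $\osc_T\xi$.
Constants $C$ may depend on the architecture, the data, $\epsilon$ and the radius $R$, but never on $(\Omega,\Prob)$ or $\gamma$.

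\begin{lemma}[Approximate zeros in an analytic family]\label{lem:family}
Let $F(\pi,w)$ be a real-analytic map on a product of Euclidean spaces, and let $P$ and $S$ be compact semialgebraic sets.
Suppose that $F(\pi,\cdot)$ has finitely many zeros in $S$ for each $\pi\in P$.
Then there exist $B\in\mathbb N$, $C>0$ and $\beta\in(0,1]$ such that, for all $\pi\in P$ and $\delta\ge0$, the set $\{w\in S:|F(\pi,w)|\le\delta\}$ has the following properties.
\begin{enumerate}
\item Among any $B+1$ of its points, two are within distance $C\delta^\beta$.
\item Each of its connected subsets has diameter at most $C\delta^\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use two standard facts.
The fibers of a compact subanalytic set under a projection have a bounded number of connected components \cite[Theorem 3.14]{BM88}.
If $g_1,g_2$ are continuous subanalytic functions on a compact subanalytic set and $g_2$ vanishes wherever $g_1$ does, then $|g_2|\le C|g_1|^\beta$ for some $C>0$ and $\beta\in(0,1]$ \cite[Theorem 6.4]{BM88}.

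By the first fact, there is $B$ such that every $F(\pi,\cdot)$ has at most $B$ zeros in $S$.
The second fact then applies on $P\times S^{B+1}$ to $g_1=\max_j|F(\pi,w_j)|$ and $g_2=\min_{j\ne k}|w_j-w_k|$, and gives (1).
A connected set of diameter greater than $Br$ contains points at distances $0,r,\dots,Br$ from one of its points, and these are pairwise at least $r$ apart.
Thus (2) follows from (1) after enlarging $C$.
\end{proof}

Ax's theorem \cite[Theorem 3]{Ax71} implies the following.
If $g_1,\dots,g_k$, $k\ge1$, are holomorphic germs at $0\in\C$ that are linearly independent over $\Q$ modulo constants, then $\C(g_1,\dots,g_k,\e^{g_1},\dots,\e^{g_k})$ has transcendence degree at least $k+1$ over $\C$.
We use it in this form.

\begin{lemma}[Logarithms are not algebraic]\label{lem:ax}
Let $g_1,\dots,g_r$ be holomorphic germs at $0\in\C$.
If every $g_j$ is algebraic over $\C(\e^{g_1},\dots,\e^{g_r})$, then every $g_j$ is constant.
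\end{lemma}

\begin{proof}
Otherwise, after reordering, let $g_1,\dots,g_k$ with $k\ge1$ be a maximal subfamily that is linearly independent over $\Q$ modulo constants.
Every $\e^{g_j}$, and hence every $g_j$, is algebraic over $\C(\e^{g_1},\dots,\e^{g_k})$.
The transcendence degree in Ax's theorem is then at most $k$, a contradiction.
\end{proof}

We also recall the curve selection lemma \cite{Loj65}: a real-analytic set that is not discrete contains a nonconstant real-analytic arc.

\section{Gradient representation}\label{sec:gradient}

Assumption~\ref{assump} is in force in Sections~\ref{sec:gradient}--\ref{sec:ineq}.
Since $\sigma''$ is a polynomial in $\sigma$ and $\sigma'$, each algebra $\Alg_l$ is closed under differentiation.
Its elements are therefore bounded, Lipschitz and real-analytic.
Expressions are closed under sums, products and expectation, and every expression $h$ satisfies
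\begin{equation}\label{eq:expr}
\|h(u)\|_{L^\infty}\le C,\qquad\|h(u)-h(u')\|_\Hc\le C\,\dist(u,u').
\end{equation}

If $u(\tau)$ is a $C^1$ path in $\Hc^{nL}$, dominated convergence shows that $h(u(\tau))$ is a $C^1$ path in $\Hc$, with derivative $\sum_{l,i}\partial_l^ih(u)\,\dot u_l^i$.
Here $\partial_l^ih(u)$ is a finite sum of operators of the forms
\begin{equation}\label{eq:derivative}
b\mapsto e_1(u)\,b\qquad\text{and}\qquad b\mapsto e_2(u)\,\E[e_3(u)\,b],
\end{equation}
with expressions $e_1,e_2,e_3$.
Its adjoint has the same form, and it vanishes if $h$ has level at most $l$.
By induction over the layers, $u(W)$ and $f(W)$ are bounded and Lipschitz on $\{\|W\|_\op\le R\}$, and they map $C^1$ paths to $C^1$ paths.

It is useful to run backpropagation with unrelated arguments.
Given $u\in\Hc^{nL}$, $p\in\R^{nd}$ and a parameter $A$, put $\Lambda_{L+1}^i\coloneqq p^i$ and, for $l=L,\dots,1$,
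\begin{equation}\label{eq:backprop}
\Lambda_l^i\coloneqq\sum_{j=1}^n\bigl(\partial_l^ic^j(u)\bigr)^*p^j+\sum_{k=l+1}^{L+1}\sum_{j=1}^n\bigl(\partial_l^ih_k^j(u)\bigr)^*A_k^*\Lambda_k^j.
\end{equation}
For $1\le l\le L+1$ we then set
\[
\Nc_l(u,p,A)\coloneqq\sum_{i=1}^n\Lambda_l^i\otimes h_l^i(u).
\]
This operator depends only on those $A_k$ with $k>l$.
It has rank at most $n$, so the operator, Hilbert--Schmidt and trace norms are equivalent for it and for differences of two such operators.
By dominated convergence, $\Nc$ is continuous.
The errors $\lambda_l^i$ in \eqref{eq:J} are the $\Lambda_l^i$ for $u=u(W)$, $p=p(W)\coloneqq\nabla\ell(f(W))$ and $A=W$, so that
\[
\nabla J(W)=\epsilon W+\Nc(u(W),p(W),W).
\]

\begin{lemma}[Chain rule]\label{lem:chain}
Along a $C^1$ path of parameters, $\frac{\mathrm d}{\mathrm d\tau}\ell(f(W))=\langle\Nc(u,p,W),\dot W\rangle$.
\end{lemma}

\begin{proof}
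Pair \eqref{eq:backprop} with $\dot u_l^i$ and sum.
Omitting the sums over samples, we get
\[
\sum_{l\le L}\langle\lambda_l,\dot u_l\rangle=p\cdot\dot c+\sum_{k\le L+1}\langle\lambda_k,W_k\dot h_k\rangle.
\]
By \eqref{eq:forward}, $W_k\dot h_k=\dot u_k-\dot W_kh_k$ for $k\le L$, and $\dot c+W_{L+1}\dot h_{L+1}=\dot f-\dot W_{L+1}h_{L+1}$.
Substitution gives $p\cdot\dot f=\sum_{k\le L+1}\langle\lambda_k,\dot W_kh_k\rangle$.
\end{proof}

\begin{lemma}[Triangular estimates]\label{lem:triangular}
Let $|p|,|p'|\le R$ and $\|A_k\|_\op,\|A_k'\|_\op\le R$ for $k>l$.
Then, for all $u$,
\begin{equation}\label{eq:triA}
\|\Nc_l(u,p,A)\|_\HS\le C,\qquad
\|\Nc_l(u,p,A)-\Nc_l(u,p,A')\|_\HS\le C\sum_{k>l}\|A_k-A_k'\|_\op.
\end{equation}
If moreover $\|A_k\|_\infty\le R$ for $k>l$, then, for all $u$ and $u'$,
\begin{equation}\label{eq:triU}
\|\Nc_l(u,p,A)\|_\infty\le C,\qquad
\|\Nc_l(u,p,A)-\Nc_l(u',p',A)\|_\HS\le C\bigl(\dist(u,u')+|p-p'|\bigr).
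\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:expr}, it suffices to prove the corresponding bounds for $\Lambda_l^i$, which we do by downward induction in \eqref{eq:backprop}.
The operators \eqref{eq:derivative} are bounded on $\Hc$ uniformly in $u$, and this gives \eqref{eq:triA}.
They are also uniformly bounded on $L^\infty$.
When applied to $b\in L^\infty$, they change by at most $C\|b\|_{L^\infty}\dist(u,u')$ in $\Hc$ if $u$ is replaced by $u'$.
Under the additional hypothesis, $b=A_k^*\Lambda_k^j$ is bounded in $L^\infty$, and \eqref{eq:triU} follows.
\end{proof}

We can now eliminate the weights.
Let $\hW(u,p)$ be the unique solution of the triangular system
\begin{equation}\label{eq:hatW}
\epsilon\hW+\Nc(u,p,\hW)=0.
\end{equation}

\begin{proposition}[Elimination of the weights]\label{prop:elim}
Let $\|\cdot\|$ be $\|\cdot\|_\op$ or $\|\cdot\|_\HS$.
\begin{enumerate}
\item For $|p|,|p'|\le R$, we have $\|\hW(u,p)\|_\infty\le C$ and
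\[
\|\hW(u,p)-\hW(u',p')\|_\HS\le C\bigl(\dist(u,u')+|p-p'|\bigr).
\]
\item For $\|W\|_\op\le R$,
\[
C^{-1}\|\nabla J(W)\|\le\|W-\hW(u(W),p(W))\|\le C\|\nabla J(W)\|.
\]
\item We have $\hW_l=-\epsilon^{-1}\sum_i\widehat\Lambda_l^i\otimes h_l^i(u)$, where each $\widehat\Lambda_l^i$ is a polynomial in $p$ whose coefficients are expressions in $u$. These formulas do not depend on $(\Omega,\Prob)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Each part is a downward induction on $l$.
Part (1) follows from \eqref{eq:triA} and \eqref{eq:triU}.
Part (2) follows from \eqref{eq:triA} and the identity
\[
\nabla_lJ(W)=\epsilon(W_l-\hW_l)+\Nc_l(u,p,W)-\Nc_l(u,p,\hW).
\]
For (3), let $\widehat\Lambda$ solve \eqref{eq:backprop} with $A=\hW$.
If $\widehat\Lambda_k$ has the stated form, then so does
$\hW_k^*\widehat\Lambda_k^j=-\epsilon^{-1}\sum_i\langle\widehat\Lambda_k^i,\widehat\Lambda_k^j\rangle h_k^i(u)$,
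and the operators \eqref{eq:derivative} preserve this form.
\end{proof}

Only finitely many functions in $\Alg_{L+1}$ occur under an expectation in the formulas for $\hW_lh_l^i$ ($l\le L$), $c^i$ and $\langle h_{L+1}^i,h_{L+1}^j\rangle$.
Collect them in a vector $\Pi(z)$.
With $M=\E\,\Pi(u)$, we can then write
\[
\hW_l(u,p)h_l^i(u)=\Psi_l^i(u,M,p),\qquad c^i(u)=c^i(M),\qquad\langle h_{L+1}^i(u),h_{L+1}^j(u)\rangle=Q^{ij}(M).
\]
Here $c(M)$ and $Q(M)$ are polynomials, and $\Psi(z,M,p)$ is a polynomial in $(M,p)$ with coefficients in $\Alg_{L+1}$.
Regard $\xi=(M,f)$ as an independent variable, let $Q$ act on the sample index, and define the real-analytic maps
\begin{equation}\label{eq:system}
\begin{aligned}
G(z,\xi)&\coloneqq z-\Psi(z,M,\nabla\ell(f)),\\
\Gamma(z,\xi)&\coloneqq\bigl(M-\Pi(z),\ f-c(M)+\epsilon^{-1}Q(M)\nabla\ell(f)\bigr).
\end{aligned}
\end{equation}
For $u=u(W)$ and $\xi=\xi(W)\coloneqq(\E\,\Pi(u),f(W))$, the forward equations give
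\begin{equation}\label{eq:residual}
G_l^i(u,\xi)=(W_l-\hW_l)h_l^i(u),\qquad
\E\,\Gamma(u,\xi)=\Bigl(0,\bigl((W_{L+1}-\hW_{L+1})h_{L+1}^i(u)\bigr)_i\Bigr).
\end{equation}

\section{Boundedness and finite action of the orbit}\label{sec:orbit}

The objective may be infinite, and $\nabla J$ need not be Lipschitz uniformly in the width.
Both difficulties come from the initial weights, which weight decay removes at an exponential rate.

\begin{proposition}[Uniform bounds along trajectories]\label{prop:orbit}
For every $R>0$ there exist $C,\gamma_0>0$ such that every trajectory with $\|W(0)\|_\op\le R$, and with $\gamma\le\gamma_0$ in the case of gradient descent, satisfies
\[
\sup_{\tau\ge0}\|W(\tau)\|_\op\le C,\qquad\int_0^\infty\|\nabla J(W)\|_\op\|\dot W\|_\op\dd\tau\le C.
\]
\end{proposition}

\begin{proof}
\textbf{Step 1 (boundedness).}
The last layer has rank at most $d$, so $w\coloneqq\|W_{L+1}\|_\HS$ is at most $\sqrt d\,R$ initially.
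The loss is convex and nonnegative, whence $p\cdot(f-c)\ge\ell(f)-\ell(c)\ge-C$.
Since $\nabla\ell$ is Lipschitz, we obtain
\[
\langle W_{L+1},\nabla_{L+1}J\rangle=\epsilon w^2+p\cdot(f-c)\ge\epsilon w^2-C,\qquad\|\nabla_{L+1}J\|_\HS\le C(1+w).
\]
Thus $\frac{\mathrm d}{\mathrm d\tau}w^2\le-2\epsilon w^2+C$ along \eqref{eq:GF}.
For small $\gamma$, a step of \eqref{eq:GD} replaces $w^2$ by at most $(1-\gamma\epsilon)w^2+C\gamma$.
In both cases $w$, and hence $f$ and $p$, stay bounded.

For gradient flow, write $W(\tau)=\e^{-\epsilon\tau}W(0)+V(\tau)$.
For gradient descent, use a superscript $j$ for the time $j\gamma$, assume $\gamma\epsilon\le1$, and write $W^j=(1-\gamma\epsilon)^jW^0+V^j$.
Then $V$ starts from $0$ and satisfies
\begin{equation}\label{eq:V}
\dot V=-\epsilon V-\Nc,\qquad\text{respectively}\qquad V^{j+1}-V^j=-\gamma(\epsilon V^j+\Nc^j),
\end{equation}
with $\Nc$ evaluated along the trajectory.
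Hence $\sup\|V_l\|_\HS\le\epsilon^{-1}\sup\|\Nc_l\|_\HS$.
By \eqref{eq:triA} and downward induction on $l$, both $\|V\|_\HS$ and $\|W\|_\op$ are bounded by $C$.

\textbf{Step 2 (action of gradient flow).}
Put $E\coloneqq\ell(f(W))+\frac\epsilon2\|V\|_\HS^2\ge0$.
By Lemma~\ref{lem:chain} and \eqref{eq:V},
\[
\dot E=-\|\dot V\|_\HS^2-\epsilon\e^{-\epsilon\tau}\langle\Nc,W(0)\rangle\le-\|\dot V\|_\HS^2+C\e^{-\epsilon\tau}.
\]
Therefore $\int_0^\infty\|\dot V\|_\HS^2\dd\tau\le C$, and so the action $\int_0^\infty\|\dot W\|_\op^2\dd\tau$ is at most $C$.

\textbf{Step 3 (comparison with bounded kernels).}
For gradient descent, define $A^0\coloneqq0$ and
\[
A^{j+1}\coloneqq(1-\gamma\epsilon)A^j-\gamma\Nc(u^j,p^j,A^j).
\]
By \eqref{eq:triU} and downward induction, $\|A^j\|_\infty\le C$.
By \eqref{eq:triA}, the numbers $a_l^j\coloneqq\|W_l^j-A_l^j\|_\op$ satisfy
\[
a_l^{j+1}\le(1-\gamma\epsilon)a_l^j+C\gamma\sum_{k>l}a_k^j.
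\]
For a large constant $K$, the sum $\sum_lK^la_l^j$ therefore contracts by the factor $1-\gamma\epsilon/2$ at each step.
Thus $\|W^j-A^j\|_\op\le C\kappa_j$, where $\kappa_j\coloneqq(1-\gamma\epsilon/2)^j$ and $\sum_j\gamma\kappa_j=2/\epsilon$.

Let $\Delta_j\coloneqq\|W^{j+1}-W^j\|_\op\le C\gamma$, and let $W'$ lie on the segment from $W^j$ to $W^{j+1}$.
In $\Nc(u(W'),p(W'),W')$, replace $W'$ by $A^j$ in the last slot, then the first two arguments by $(u^j,p^j)$, and finally $A^j$ by $W^j$.
Lemma~\ref{lem:triangular} gives
\begin{equation}\label{eq:almostLip}
\|\Nc(u(W'),p(W'),W')-\Nc^j\|_\HS\le C(\Delta_j+\kappa_j).
\end{equation}

\textbf{Step 4 (action of gradient descent).}
The increments of $W$ and $V$ differ by at most $C\gamma\kappa_j$ in the operator norm.
With $E$ as in Step 2, Lemma~\ref{lem:chain}, \eqref{eq:V} and \eqref{eq:almostLip} yield
\[
E^{j+1}-E^j\le-(\gamma^{-1}-C)\|V^{j+1}-V^j\|_\HS^2+C\gamma\kappa_j.
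\]
For small $\gamma$, summation gives $\sum_j\gamma^{-1}\Delta_j^2\le C$.
By \eqref{eq:almostLip}, $\|\nabla J\|_\op\le\gamma^{-1}\Delta_j+C(\Delta_j+\kappa_j)$ on the $j$th segment.
The action is therefore at most $C\sum_j(\gamma^{-1}\Delta_j^2+\gamma\kappa_j)\le C$.
\end{proof}

\begin{remark}[Existence]
Gradient descent is defined for every initial parameter.
Gradient flow exists globally whenever $\|W(0)\|_\infty<\infty$, and in particular at finite width.
Indeed, $\nabla J$ is Lipschitz on bounded sets for $\|\cdot\|_\infty$, and Step 1, with \eqref{eq:triU} in place of \eqref{eq:triA}, bounds this norm.
Our results apply to every solution and do not use uniqueness.
\end{remark}

\section{Integrated \L{}ojasiewicz inequality and long-time convergence}\label{sec:ineq}

\subsection{Rigidity at fixed masses}

\begin{definition}[Rigid system]\label{def:rigid}
A pair of real-analytic maps $G(z,\xi)$, $\Gamma(z,\xi)$ on $\R^a\times\R^b$ is \emph{rigid} if it satisfies the following two conditions.
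\begin{enumerate}
\item[(R1)] For every $\xi$, the zero set of $G(\cdot,\xi)$ is discrete.
\item[(R2)] For every $k\ge1$ and every probability vector $\mu\in\R^k$, the set of solutions $(z_1,\dots,z_k,\xi)$ of
\begin{equation}\label{eq:frozen}
G(z_j,\xi)=0\quad(1\le j\le k),\qquad\sum_{j=1}^k\mu_j\Gamma(z_j,\xi)=0
\end{equation}
is discrete.
\end{enumerate}
\end{definition}

\begin{proposition}[Rigidity of the network]\label{prop:rigid}
The pair \eqref{eq:system} is rigid.
\end{proposition}

\begin{proof}
By the curve selection lemma, it suffices to show that every real-analytic arc of solutions is constant.
We view the coordinates of an arc as holomorphic germs.
Put $\iota\coloneqq\sqrt{-1}$ if $\sigma=\sin$ and $\iota\coloneqq1$ otherwise.
Then $\sigma(t)$ and $\sigma'(t)$ are rational functions of $\e^{\iota t}$.
Since the vectors $q$ in the definition of $\Alg_{L+1}$ are rational, $\phi(z(s))$ is algebraic over the field generated by the exponentials of the coordinates of $\iota z(s)$, for every $\phi\in\Alg_{L+1}$ and every arc $z(s)$.

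For (R1), $\xi$ is constant.
The equation $z=\Psi(z,M,\nabla\ell(f))$ shows that the coordinates of $\iota z$ are algebraic over that field, so they are constant by Lemma~\ref{lem:ax}.

For (R2), let $(z_1,\dots,z_k,M,f)(s)$ be an arc of solutions of \eqref{eq:frozen}.
Thus
\begin{equation}\label{eq:arc}
M=\sum_j\mu_j\Pi(z_j),\qquad f=c(M)-\epsilon^{-1}Q(M)\nabla\ell(f),\qquad z_j=\Psi(z_j,M,\nabla\ell(f)).
\end{equation}
Let $\mathcal G$ be the family of all coordinates of $\iota z_1,\dots,\iota z_k$, together with the coordinates of $f$ in the cross-entropy case.
Put $\mathbb F\coloneqq\C(\e^g:g\in\mathcal G)$.
By the first equation, $M$ is algebraic over $\mathbb F$.

We claim that $f$ and $\nabla\ell(f)$ are algebraic over $\mathbb F$ as well.
For the cross-entropy, $\nabla\ell(f)$ has entries in $\mathbb F$, and the claim follows from the second equation.
For the squared loss, that equation reads
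\[
\bigl(I+(n\epsilon)^{-1}Q(M)\bigr)(f-y)=c(M)-y.
\]
For real $s$, the vector $M$ equals $\E\,\Pi(u)$ for a random vector $u$ taking the value $z_j$ with probability $\mu_j$.
Hence $Q(M)$ is a Gram matrix, the matrix on the left is invertible, and the claim follows from Cramer's rule.

By the third equation in \eqref{eq:arc}, every member of $\mathcal G$ is now algebraic over $\mathbb F$.
Lemma~\ref{lem:ax} shows that they are all constant.
Then $\mathbb F=\C$, so $M$ and $f$ are constant too.
\end{proof}

\subsection{A multiscale clustering lemma}
The next lemma passes from finitely many clusters with fixed masses to an arbitrary population of continuously moving neurons.

\begin{lemma}[Approximate equilibria cannot drift]\label{lem:cluster}
Let $(G,\Gamma)$ be rigid, and let $S\subset\R^a$ and $K\subset\R^b$ be closed balls.
There exist $C,\beta_0>0$ with the following property.
Let $(\Omega,\Prob)$ be a probability space, $T$ a compact interval, $\xi\colon T\to K$ a continuous path, and $(Z_\tau)_{\tau\in T}$ an $S$-valued process all of whose paths are continuous.
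If $0<\delta\le1$ and
\[
|G(Z_\tau(\omega),\xi_\tau)|\le\delta,\qquad|\E\,\Gamma(Z_\tau,\xi_\tau)|\le\delta\qquad\text{for all }\tau\in T,\ \omega\in\Omega,
\]
then $\osc_T\xi\le C\delta^{\beta_0}$ and $\osc_TZ(\omega)\le C\delta^{\beta_0}$ for every $\omega$.
\end{lemma}

\begin{proof}
We refer to the paths $Z(\omega)$ as neurons.

\textbf{Step 1 (three finite-dimensional estimates).}
By (R1), Lemma~\ref{lem:family} applies to $G$ on $S$, with parameter $\xi\in K$; let $B$ be the resulting integer.
By (R2), it also applies for each $k\le B$ to the system \eqref{eq:frozen} on $S^k\times K$, with parameter $\mu$ in the closed simplex.
The maps $G$ and $\Gamma$ are Lipschitz on $S\times K$.
Hence there is a function $\chi(r)=C_1(r+r^\beta)$, with $C_1\ge1$ and $\beta\in(0,1]$ depending only on $G,\Gamma,S,K$, such that the following holds for all $r\ge\delta$ and all intervals $T'\subset T$.
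\begin{enumerate}
\item[(a)] At any time, among any $B+1$ neurons, two are within distance $\chi(\delta)$.
\item[(b)] If $\osc_{T'}\xi\le r$, then $\osc_{T'}Z(\omega)\le\chi(r)$ for every $\omega$.
\item[(c)] Suppose that $\Omega_1,\dots,\Omega_k$, $k\le B$, is a measurable partition, and that $\omega_1,\dots,\omega_k$ satisfy $|Z_\tau(\omega)-Z_\tau(\omega_j)|\le r$ for all $\omega\in\Omega_j$ and $\tau\in T'$. Then $\osc_{T'}\xi\le\chi(r)$.
\end{enumerate}
Indeed, (a) is Lemma~\ref{lem:family}(1).
For (b), fix $\tau'\in T'$; the path $Z(\omega)|_{T'}$ is connected and lies in $\{|G(\cdot,\xi_{\tau'})|\le Cr\}$.
For (c), the path $\tau\mapsto(Z_\tau(\omega_1),\dots,Z_\tau(\omega_k),\xi_\tau)$ solves \eqref{eq:frozen} up to an error $Cr$, with the time-independent masses $\mu_j=\Prob(\Omega_j)$.
In both cases Lemma~\ref{lem:family}(2) gives the conclusion.

\textbf{Step 2 (choice of a scale).}
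Define
\[
r_{B+1}\coloneqq\chi(\delta),\qquad r_k\coloneqq4\chi\bigl(2\chi(r_{k+1})\bigr)\quad(k=B,\dots,1).
\]
Then $r_k\ge8r_{k+1}\ge\delta$, and $r_1\le C\delta^{\beta_0}$ with $\beta_0\coloneqq\beta^{2B+1}$.
Let $k$ be the largest index in $\{1,\dots,B+1\}$ for which there are a time $\tau_*\in T$ and neurons $\omega_1,\dots,\omega_k$ whose pairwise distances at time $\tau_*$ exceed $r_k$.
The index $1$ qualifies, and $k\le B$ by (a).
Fix such $\tau_*$ and $\omega_1,\dots,\omega_k$.

\textbf{Step 3 (the masses are constant at this scale).}
Let $T'\subset T$ be a compact interval containing $\tau_*$.
We claim that
\begin{equation}\label{eq:bootstrap}
\osc_{T'}\xi\le2\chi(r_{k+1})\quad\Longrightarrow\quad\osc_{T'}\xi\le\chi(r_{k+1}).
\end{equation}
Assume the left-hand inequality.
By (b), each neuron moves by at most $r_k/4$ on $T'$.
The $k$ chosen neurons therefore stay more than $r_k/2\ge4r_{k+1}$ apart throughout $T'$.
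By the maximality of $k$, at each time in $T'$ every neuron is within $r_{k+1}$ of one of them.
For a fixed $\omega$, the closed sets
\[
\{\tau\in T':|Z_\tau(\omega)-Z_\tau(\omega_j)|\le r_{k+1}\},\qquad j=1,\dots,k,
\]
are thus disjoint and cover $T'$.
Since $T'$ is connected, one of them equals $T'$.
So (c) applies with $r=r_{k+1}$ and $\Omega_j\coloneqq\{\omega:|Z_{\tau_*}(\omega)-Z_{\tau_*}(\omega_j)|\le r_{k+1}\}$, which proves \eqref{eq:bootstrap}.

\textbf{Step 4 (continuation).}
Enlarge $T'$ continuously from $\{\tau_*\}$ to $T$.
The quantity $\osc_{T'}\xi$ starts from $0$, varies continuously, and by \eqref{eq:bootstrap} never lies in $(\chi(r_{k+1}),2\chi(r_{k+1})]$.
Hence $\osc_T\xi\le\chi(r_{k+1})\le r_1$, and (b) gives $\osc_TZ(\omega)\le r_1$.
\end{proof}

The hypothesis of Lemma~\ref{lem:cluster} is uniform in $\omega$.
Smallness of $G$ in mean square at each time is not enough, since neurons could then cross between clusters a few at a time.
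Such crossings are detected by the action.

\begin{proposition}[Mean-square version]\label{prop:L2}
Let $(G,\Gamma)$ be rigid, let $K$ be a closed ball, and let $S$ be a closed ball or $\R^a$.
Suppose that, on $S\times K$, the map $G$ is Lipschitz, the map $\Gamma$ is bounded, and the set $\{|G|\le1\}$ is bounded.
Then there exist $C>0$ and $\alpha\in(0,1/2]$, independent of $(\Omega,\Prob)$, with the following property.
For piecewise $C^1$ paths $Z\colon T\to L^2(\Omega;S)$ and $\xi\colon T\to K$ on a compact interval, put
\[
\rho(\tau)\coloneqq\|G(Z_\tau,\xi_\tau)\|_{L^2}+|\E\,\Gamma(Z_\tau,\xi_\tau)|,\qquad
\mathcal E\coloneqq\sup_T\rho^2+\int_T\rho\,\bigl(\|\dot Z\|_{L^2}+|\dot\xi|\bigr)\dd\tau.
\]
Then $\dist(Z_\tau,Z_{\tau'})+|\xi_\tau-\xi_{\tau'}|\le C\mathcal E^\alpha$ for all $\tau,\tau'\in T$.
\end{proposition}

\begin{proof}
Integrating a jointly measurable representative of $\dot Z$, we may assume that the paths $Z(\omega)$ are absolutely continuous and lie in $S$.
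Along each of them,
\[
\Bigl|\frac{\mathrm d}{\mathrm d\tau}|G(Z_\tau,\xi_\tau)|^2\Bigr|\le C\,|G(Z_\tau,\xi_\tau)|\,\bigl(|\dot Z_\tau|+|\dot\xi_\tau|\bigr)\quad\text{for a.e.\ }\tau.
\]
Integration and the Cauchy--Schwarz inequality in $\omega$ give the maximal inequality
\[
\E\sup_{\tau\in T}|G(Z_\tau,\xi_\tau)|^2\le C\mathcal E.
\]
Let $\delta>\mathcal E^{1/3}$.
The quantity to be estimated is bounded, so we may assume that $\delta$ is small.
By Markov's inequality, the event $\Omega_0\coloneqq\{\sup_\tau|G(Z_\tau,\xi_\tau)|\le\delta\}$ satisfies $\Prob(\Omega\setminus\Omega_0)\le C\delta\le1/2$.
On $\Omega_0$ the paths stay in a fixed ball.
Since $\Gamma$ is bounded, $|\E[\Gamma(Z_\tau,\xi_\tau)\mid\Omega_0]|\le C\delta$.
Lemma~\ref{lem:cluster}, applied to $\Omega_0$ with the conditional probability, gives
\[
|\xi_\tau-\xi_{\tau'}|\le C\delta^{\beta_0},\qquad\dist(Z_\tau,Z_{\tau'})\le C\delta^{\beta_0}+C\delta^{1/2}.
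\]
Now let $\delta\downarrow\mathcal E^{1/3}$.
\end{proof}

\subsection{Proof of the inequality}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
Let $\mathcal S$ be the action of the path and $\Delta\coloneqq\|W(\tau_1)-W(\tau_0)\|\le2R$.
We may assume that $\mathcal S\le1$ and $\Delta>\mathcal S^{1/2}$, since otherwise \eqref{eq:ineq} is immediate.
Write $u_\tau,p_\tau,\xi_\tau$ for the quantities associated with $W(\tau)$, and put
\[
r(\tau)\coloneqq\|W(\tau)-\hW(u_\tau,p_\tau)\|.
\]
By Proposition~\ref{prop:elim}, $r$ is Lipschitz, $|\dot r|\le C\|\dot W\|$ a.e., and $r\le C\|\nabla J(W)\|$.
Hence $\osc r^2\le C\mathcal S$ and $\Delta\cdot\min r\le C\mathcal S$.
Since $\Delta>\mathcal S^{1/2}$, it follows that $\sup r^2\le C\mathcal S$.

We apply Proposition~\ref{prop:L2} to the pair \eqref{eq:system}, with $Z=u$, $S=\R^{nL}$, and a ball $K$ that contains $\xi(W)$ whenever $\|W\|_\op\le R$.
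The pair is rigid by Proposition~\ref{prop:rigid}.
The other hypotheses hold because $\Psi(z,M,\nabla\ell(f))$ and $\Pi(z)$ are bounded and Lipschitz on $\R^{nL}\times K$.
By \eqref{eq:residual}, $\rho\le Cr$, and we have $\|\dot u\|+|\dot\xi|\le C\|\dot W\|$.
Thus $\mathcal E\le C\mathcal S$, and
\[
\dist(u_{\tau_1},u_{\tau_0})+|p_{\tau_1}-p_{\tau_0}|\le C\mathcal S^\alpha.
\]
By Proposition~\ref{prop:elim}(1), $\Delta\le r(\tau_0)+r(\tau_1)+C\mathcal S^\alpha\le C\mathcal S^\alpha$.
\end{proof}

\subsection{Long-time convergence}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:orbit}, the trajectory stays in a fixed ball and its total action is at most $C$.
Apply Theorem~\ref{thm:ineq} on each interval $[\tau_j,\tau_{j+1}]$, raise to the power $1/\alpha$, and sum.
This proves \eqref{eq:variation}.

In particular, $W(\tau)$ is Cauchy as $\tau\to\infty$; let $W^*$ be its limit.
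For gradient flow, $\|\nabla J(W)\|_\op$ is square integrable in time.
For gradient descent, $\nabla J(W^j)=\gamma^{-1}(W^j-W^{j+1})\to0$.
In both cases $\nabla J(W^*)=0$ by continuity, which proves (1).

Let $u^*,p^*,\xi^*$ be associated with $W^*$.
By Proposition~\ref{prop:elim}(2), $W^*=\hW(u^*,p^*)$, so $G(u^*(\omega),\xi^*)=0$ for a.e.\ $\omega$ by \eqref{eq:residual}.
The point $\xi^*$ and the zeros of $G(\cdot,\xi^*)$ lie in fixed balls.
By (R1) and Lemma~\ref{lem:family}, there are at most $B$ such zeros.
By Proposition~\ref{prop:elim}(3), the kernels of $W^*$ depend on a neuron $\omega$ only through $u^*(\omega)$.
This proves (3).

Finally, let $\|W(0)\|_\HS\le R$ and consider gradient flow.
By Step 1 of Proposition~\ref{prop:orbit}, $W(\tau)=\e^{-\epsilon\tau}W(0)+V(\tau)$ is bounded and $C^1$ in the Hilbert--Schmidt norm.
By Lemma~\ref{lem:chain}, its action on $[\tau,\tau']$ in this norm is $J(W(\tau))-J(W(\tau'))$.
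Theorem~\ref{thm:ineq} gives
\[
\|W(\tau)-W(\tau')\|_\HS\le C\bigl(J(W(\tau))-J(W(\tau'))\bigr)^\alpha.
\]
Since $J$ is nonnegative and nonincreasing along the flow, the trajectory converges in this norm, and (4) follows as $\tau'\to\infty$.
We take the smaller of the two exponents obtained in (2) and (4).
\end{proof}

\section{Examples, sharpness, and limitations}\label{sec:examples}

\subsection{Standard architectures}\label{subsec:examples}
We pad tuples with zeros when necessary.
If the inputs $h_l^i$ of a layer are deterministic, operators of the form $W_lb=\Theta\cdot\E b$ with $\Theta\in\Hc^m$ keep this form during training.
For them, $u_l^i=\Theta\cdot h_l^i$ and $\|W_l\|_\HS^2=\E|\Theta|^2$, so $\Theta(\omega)$ is the usual weight vector of the neuron $\omega$.
In the same way, a constant entry $1$ in $h_l^i$ produces a bias.

\begin{example}[Fully connected networks]\label{ex:mlp}
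The choice $h_1^i=(x^i,1)$, $h_{l+1}^i=(\sigma(u_l^i),1)$ and $c^i=0$ gives \eqref{eq:mlp} with biases, any of which may be omitted.
For $L=1$ and no output bias, we obtain the two-layer mean-field network
\[
f^i=\int a\,\sigma(w\cdot x^i+b)\dd\eta(a,w,b),
\]
with regularization $\frac\epsilon2\int(|a|^2+|w|^2+b^2)\dd\eta$.
Skip connections are obtained from $h_{l+1}^i=\sum_{k\le l}\sigma(u_k^i)$.
Pre-activation blocks $x_{s+1}=x_s+W_s'\sigma(W_s\sigma(x_s))$, with a linear embedding and a linear readout of $\sigma(x_D)$, are also included, because each $x_s$ is a sum of preactivations.
\end{example}

\begin{example}[Mean-field ResNets]\label{ex:resnet}
Let $P,e_1,\dots,e_r$ be polynomial maps, and consider $D$ residual blocks
\begin{equation}\label{eq:resnet}
x_0^i=x^i,\qquad x_{s+1}^i=x_s^i+\frac1D\,\E\,v(x_s^i,\Theta_s)\quad(0\le s<D),
\end{equation}
with
\[
v(x,\theta)=P\bigl(x,\sigma(\theta_1\cdot e_1(x)),\dots,\sigma(\theta_r\cdot e_r(x))\bigr).
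\]
Let the output be a fixed linear image of $x_D^i$.
Each block counts as $r$ layers, the states $x_s^i$ are deterministic expressions, $c^i$ is the output, and $h_{L+1}^i=0$.
This is the Euler discretization of the model of \cite{Iso}; the factor $1/D$ in its regularization and metric only rescales $\epsilon$ and $\tau$.
The class contains $\tanh(Ax+b)$, the field $\tanh(\theta_1x+\theta_2)-\tanh(\theta_3x+\theta_4)$ of \cite[Example 6.1]{Iso}, and the blocks $\tanh(a)\tanh(w\cdot x+b)$ with bounded outer weights.
\end{example}

\begin{proof}[Proof of Corollary~\ref{cor:limits}]
(1) The velocity field of a Wasserstein gradient flow for these models is continuous in time, and is locally Lipschitz with linear growth in the parameter, locally uniformly in time.
The flow is therefore the push-forward of the initial law by the characteristics \cite[Proposition 8.1.8]{AGS}.
Take for $(\Omega,\Prob)$ the parameter space with the initial law, or the product of these over the blocks.
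The characteristics then form a solution of \eqref{eq:GF} with finite Hilbert--Schmidt norm.
This norm dominates $W_2$, so the claim follows from Theorem~\ref{thm:main}.

(2) For $\Omega=\{1,\dots,N\}$, the Hilbert--Schmidt metric gives the input, hidden and output matrices the learning rates $N$, $1$ and $1/N$, which are those of $\mu$P.
The initial entries are independent centered Gaussians with variances $1$, $1/N$ and $1/N^2$.
Hence $\|W(0)\|_\op\le R$ with probability tending to one, for some $R$ independent of $N$.
The outputs and kernels are Lipschitz in $W$ on bounded sets, so they satisfy \eqref{eq:variation} with a constant independent of $N$.
For each finite set of times this bound passes to the limit.
The limit thus has finite $1/\alpha$-variation and converges as $\tau\to\infty$.
\end{proof}

\subsection{Failure of the gradient inequality}

\begin{proposition}[A continuum of critical values]\label{prop:noLoj}
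Let $y>\epsilon$, and consider on $\Pc_2(\R^2)$ the two-layer objective
\[
J(\eta)=\frac12\Bigl(\int a\tanh w\dd\eta-y\Bigr)^2+\frac\epsilon2\int(a^2+w^2)\dd\eta.
\]
Its critical values contain an interval, and its critical set is not totally disconnected.
There is a critical point near which no \L{}ojasiewicz gradient inequality holds.
\end{proposition}

\begin{proof}
For $s\in(0,1]$, let $j(s)$ be the minimum of $J(s\delta_\theta+(1-s)\delta_0)$ over $\theta=(a,w)$.
The velocity field always vanishes at the origin, and it vanishes at a minimizing $\theta$.
So $j(s)$ is a critical value.
The function $j$ is continuous and at most $y^2/2$.
Taking $a=w$ small shows that $j(1)<y^2/2$.
A minimizer satisfies $\epsilon s|\theta|^2\le y^2$, so its output tends to $0$ and $j(s)\to y^2/2$ as $s\to0$.

Thus, for small $s_0>0$, the minimizers with $s\ge s_0$ lie in a compact set of critical points on which $J$ takes an interval of values.
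A gradient inequality near each critical point would make $J$ locally constant on this set, which is impossible.
Finally, if $\theta\ne0$ is a minimizer for $s=1$, then $t\delta_\theta+(1-t)\delta_{-\theta}$ is critical for all $t\in[0,1]$.
\end{proof}

\subsection{Failure of convergence in continuous depth}
In the model of \cite{Iso}, the parameter is a family of laws $(\eta_t)_{t\in[0,1]}$, the state solves $\dot x(t)=\int v(x(t),\theta)\dd\eta_t(\theta)$, and
\[
J(\eta)=\ell(x(1))+\frac\epsilon2\int_0^1\!\!\int|\theta|^2\dd\eta_t\dd t.
\]
The new phenomenon is that a band of active layers can slide along the depth axis at no cost.
Discretization destroys this symmetry.

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Put $\phi(\theta)\coloneqq\tanh^2\theta$ for $\theta\in\R$.
Take the single input $x(0)=0\in\R^4$ and
\[
v(x,\theta)\coloneqq\bigl(\phi(\theta),\,x_1,\,2x_2,\,\phi(\theta)x_3\bigr),\qquad
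\ell(x)\coloneqq\tfrac12(x_1-2\epsilon)^2+\tfrac12(x_4+b)^2,
\]
where $b>0$ is chosen below.
Every Euler discretization belongs to Example~\ref{ex:resnet}, so (1) follows from Corollary~\ref{cor:limits}.
The model also satisfies the growth conditions of \cite[Assumption 1.3]{Iso}.
Its continuous-depth gradient flow therefore exists, is unique, depends continuously on the initial datum, and is transported by its characteristics \cite[Theorem 2.7 and the proof of Proposition 4.1]{Iso}.

\textbf{Step 1 (the characteristics).}
With $\rho(t)\coloneqq\int\phi\dd\eta_t$, we have
\[
X\coloneqq x_1(1)=\int_0^1\rho\dd t,\qquad Y\coloneqq x_4(1)=\frac12\int_0^1\!\!\int_0^1(t-s)^2\rho(t)\rho(s)\dd s\dd t.
\]
A neuron at depth $t$ thus follows
\begin{equation}\label{eq:char}
\frac{\mathrm d\theta}{\mathrm d\tau}=\theta\,\bigl(g(t)\psi(\theta)-\epsilon\bigr),\qquad
g(t)\coloneqq2\epsilon-X-(Y+b)\int_0^1(t-s)^2\rho(s)\dd s,
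\end{equation}
where $g=g_\tau$ is computed from $\eta(\tau)$.
The function $\psi(\theta)\coloneqq\phi'(\theta)/\theta=2\tanh\theta/(\theta\cosh^2\theta)$ decreases strictly from $2$ to $0$ on $(0,\infty)$.
Put $\vartheta(g)\coloneqq\psi^{-1}(\epsilon/g)$ for $g>\epsilon/2$ and $\vartheta(g)\coloneqq0$ otherwise, and let $r\coloneqq\phi\circ\vartheta$.
Then $r$ is continuous, nondecreasing, and positive exactly on $(\epsilon/2,\infty)$.
Fix
\[
b>\max\{16,\ 128\epsilon/r(7\epsilon/8)\}.
\]

\textbf{Step 2 (a family of initial data).}
For $\nu=(\nu^+,\nu^-)$ in the compact metric space $\Pc([0,1])^2$, set
\[
\eta_t(0)\coloneqq\frac12\,\mathrm{Leb}_{[0,1]}+\frac t2\,\nu^++\frac{1-t}2\,\nu^-.
\]
The distribution functions at depths $t$ and $s$ differ by at most $|t-s|/2$, and they increase at rate at least $1/2$ on $[0,1]$.
Hence $W_2(\eta_t(0),\eta_s(0))\le|t-s|$.
The mass $\mu(t)\coloneqq\eta_t(0)((0,1])$ lies in $[1/2,1]$ and is affine in $t$, with slope $\mu'=\frac12(\nu^-(\{0\})-\nu^+(\{0\}))$.

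Suppose, for contradiction, that the flow converges for every $\nu$.
Fix $\nu$, and from now on let $\rho,X,Y,g$ refer to the limit.
Then $g_\tau\to g$ uniformly.
By the sign of the right-hand side of \eqref{eq:char}, every neuron at depth $t$ that starts at $\theta>0$ converges to $\vartheta(g(t))$, while a neuron at $0$ stays there.
Therefore
\begin{equation}\label{eq:limit}
\rho(t)=\mu(t)\,r(g(t))\qquad\text{for a.e.\ }t.
\end{equation}

\textbf{Step 3 (the active band cannot reach both ends).}
We have $X>0$, since otherwise $g\equiv2\epsilon$, contradicting \eqref{eq:limit}.
Let $\bar t$ and $\varsigma^2$ be the mean and variance of the density $\rho/X$, and put $\kappa\coloneqq(Y+b)X$.
Then
\[
g(t)=2\epsilon-X-\kappa\bigl((t-\bar t)^2+\varsigma^2\bigr).
\]
Since $g>\epsilon/2$ where $\rho>0$, averaging against $\rho/X$ gives $2\epsilon-X-2\kappa\varsigma^2\ge\epsilon/2$.
Hence $g(\bar t)\ge5\epsilon/4-X/2$.

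Assume that $\kappa\le8\epsilon$.
Then $X\le8\epsilon/b\le\epsilon/2$, so $g(\bar t)\ge\epsilon$, and $g(t)\ge7\epsilon/8$ for $|t-\bar t|\le1/8$.
By \eqref{eq:limit}, $X\ge r(7\epsilon/8)/16>8\epsilon/b$, a contradiction.
Thus $\kappa>8\epsilon$, and
\begin{equation}\label{eq:ends}
g(0)+g(1)\le4\epsilon-\kappa/2<0.
\end{equation}

\textbf{Step 4 (any tilt sends the band to one end).}
Let $\mathcal R(g)\coloneqq\int_{-\infty}^gr$, which is positive for $g>\epsilon/2$ and zero otherwise.
Since $g'(t)=-2\kappa(t-\bar t)$, we have $\int_0^1g'\rho\dd t=0$.
By \eqref{eq:limit} and integration by parts, this means
\[
\mu(1)\mathcal R(g(1))-\mu(0)\mathcal R(g(0))=\mu'\int_0^1\mathcal R(g(t))\dd t.
\]
The last integral is positive because $X>0$.
If $\mu'>0$, it follows that $g(1)>\epsilon/2$, and then $g(1)-g(0)>\epsilon$ by \eqref{eq:ends}.
In the same way, $\mu'<0$ implies $g(1)-g(0)<-\epsilon$.

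Both $\{\mu'>0\}$ and $\{\mu'<0\}$ are dense in $\Pc([0,1])^2$: move the atom at $0$ of one measure slightly, and add a small atom at $0$ to the other.
So $\nu\mapsto g(1)-g(0)$ is nowhere continuous.
But it is the pointwise limit of the continuous functions $\nu\mapsto g_j(1)-g_j(0)$, $j\in\mathbb N$, and by Baire's theorem such a limit has a point of continuity.
This contradiction proves (2).
\end{proof}

\subsection{Other architectures and limitations}
Theorem~\ref{thm:main} uses the exponential form of the activation.
It also uses the fact that each trainable linear map, except the readout, is followed by an activation.
It therefore does not cover GELU or SiLU, nor stacks of residual blocks $a\,\sigma(w\cdot x+b)$ with unconstrained outer weights.
For these we can prove convergence only after perturbing the regularizer.
For $\delta>0$, let
\[
U(\theta)\coloneqq\e^{-|\theta|^2}\sum_{\nu\in\mathbb N_0^m}\zeta_\nu\frac{\theta^\nu}{\nu!},\qquad\theta\in\R^m,
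\]
where the $\zeta_\nu$ are independent and uniform on $[-\delta,\delta]$.
The function $U$ is entire, and it and each of its derivatives are $O(\delta)$ uniformly on $\R^m$.

\begin{theorem}[Generic convergence for analytic blocks]\label{thm:generic}
Let $v\colon\R^d\times\R^m\to\R^d$ and $\ell\colon\R^{nd}\to\R$ be any real-analytic maps, and consider \eqref{eq:resnet} with the objective
\[
J_U(\Theta)\coloneqq\ell(x_D)+\frac1D\sum_{s<D}\E\Bigl[\frac\epsilon2|\Theta_s|^2+U(\Theta_s)\Bigr].
\]
For almost every $U$, and on every probability space, every $L^2$-gradient flow of $J_U$ that stays bounded in $L^\infty$ converges in $L^2$.
\end{theorem}

The proof is in Appendix~\ref{sec:generic}.
All our positive results require a finite data set and a fixed regularization.
The constants $C$, $\alpha$ and $B$ are not explicit, and they depend on the data, the depth and $\epsilon$.
We obtain no rate in training time and make no claim about the loss of the limit.

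\appendix

\section{Rigidity for a generic regularizer}\label{sec:generic}

\begin{lemma}\label{lem:generic}
Let $\Phi\colon(\R^m)^k\times\R^c\to\R$ be real-analytic.
For almost every $U$, the function
\[
F(\theta_1,\dots,\theta_k)=\Phi(\theta_1,\dots,\theta_k;\pi)+\sum_{j=1}^k\mu_jU(\theta_j)
\]
has a discrete critical set for all $\pi\in\R^c$ and all $\mu\in(0,\infty)^k$.
\end{lemma}

\begin{proof}
If the critical set is not discrete, it contains a nonconstant analytic arc $(\theta_j(s))_j$, on which $F$ has a constant value $E$.
Append the constant components $\theta_j$ to $\pi$ and absorb their terms $\mu_jU(\theta_j)$ into $E$.
If several components are identical, restrict $F$ to the corresponding diagonal and add their weights.
There are finitely many such reductions of $\Phi$.
It therefore suffices to exclude arcs whose components are nonconstant and pairwise different.

Fix $r>c+k+1$.
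For such an arc, each coincidence $\theta_j(s_i)=\theta_{j'}(s_{i'})$ with $(i,j)\ne(i',j')$ defines a proper analytic subset of the space of $(s_1,\dots,s_r)$.
We can thus choose $s_1,\dots,s_r$ so that the $kr$ points $\theta_j^i\coloneqq\theta_j(s_i)$ are distinct.
They solve the $r(km+1)$ equations
\begin{equation}\label{eq:multijet}
\nabla F(\theta^i)=0,\qquad F(\theta^i)=E\qquad(1\le i\le r)
\end{equation}
in the $rkm+c+k+1$ unknowns $((\theta_j^i),\pi,\mu,E)$.

Fix the coefficients $\zeta_\nu$ with $|\nu|>2kr$, and let $\zeta'$ be the vector of the remaining ones.
The system \eqref{eq:multijet} is affine in $\zeta'$.
Its linear part is surjective, because $\mu_j>0$ and because a polynomial of degree at most $2kr$ can have arbitrary values and gradients at $kr$ distinct points.
Hence the solutions with distinct points, in the unknowns and $\zeta'$ together, form a manifold of dimension $\dim\zeta'+c+k+1-r<\dim\zeta'$.
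Its projection to the space of $\zeta'$ has measure zero.
The set of all $\zeta$ for which such a solution exists is $\sigma$-compact, hence measurable, and it is null by Fubini's theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Let $z=(\theta_s)_{0\le s<D}$, and let $\xi=(x_s^i,p_s^i)_{1\le s\le D,\,i\le n}$ collect the states and costates.
Define
\[
G_s(z,\xi)\coloneqq\epsilon\theta_s+\nabla U(\theta_s)+\sum_i\partial_\theta v(x_s^i,\theta_s)^\top p_{s+1}^i,
\]
and let $\Gamma(z,\xi)$ have the components $p_D-\nabla\ell(x_D)$ and
\begin{align*}
&x_{s+1}^i-x_s^i-D^{-1}v(x_s^i,\theta_s)&&(0\le s<D),\\
&p_s^i-p_{s+1}^i-D^{-1}\partial_xv(x_s^i,\theta_s)^\top p_{s+1}^i&&(1\le s<D).
\end{align*}

We check that this pair is almost surely rigid.
Condition (R1) is Lemma~\ref{lem:generic} with $k=1$ and $\pi=\xi$, applied to each block.
In \eqref{eq:frozen}, the equation for $\Gamma$ determines $\xi$ as an analytic function of $z_1,\dots,z_k$.
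If all masses are positive, the equations for $G$ then say that $(z_j)$ is a critical point of $J_U$ on the $k$-point probability space with masses $\mu$.
These critical points form a discrete set by Lemma~\ref{lem:generic}, applied with $kD$ points and $\pi=\mu$.
If some masses vanish, the same argument shows that $\xi$ and the points of positive mass are constant along any arc of solutions, and (R1) applies to the remaining points.
Taking the intersection over $k$ gives (R2) almost surely.

Up to a constant rescaling of time, a gradient flow satisfies $\dot\Theta=-G(\Theta,\xi)$ and $\E\,\Gamma(\Theta,\xi)=0$.
If it is bounded in $L^\infty$, then $(\Theta,\xi)$ stays in a product of balls and $|\dot\xi|\le C\|\dot\Theta\|_{L^2}$.
The function $\rho=\|\dot\Theta\|_{L^2}$ is Lipschitz in time, and it is square integrable because $J_U$ is bounded along the flow.
Hence $\rho\to0$, and the quantity $\mathcal E$ of Proposition~\ref{prop:L2} on $[\tau,\tau']$ tends to $0$ as $\tau\to\infty$, uniformly in $\tau'>\tau$.
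That proposition shows that $\Theta(\tau)$ is Cauchy for $\dist$, and therefore in $L^2$.
\end{proof}

\end{document}
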